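# A Sharp Sampling Theorem for Finite Noisy Records of Finite-Dimensional Koopman Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Koopman form of the sampling theorem states that aliasing is governed by the imaginary part of the Koopman spectrum. It does not say how long a noisy record must be. We answer this question for finite-dimensional signal spaces, that is, for sums of at most $M$ complex exponentials counted with multiplicity. The frequencies are at most $\omega_{\max}$, while growth rates, amplitudes and spacings are arbitrary. Sampling is uniform with $c=\omega_{\max}T_s<\pi$, and the noise is bounded. Let $\beta=1$ if $c\le\pi/2$ and $\beta=1/\sin c$ otherwise, and fix $0<\eta<1$. When the exponents are unknown, the optimal worst-case noise amplification is bounded independently of $M$ at all times that lie at least $2(1+\eta)\beta M$ samples from both ends of the record. Midway between samples within $2(1-\eta)\beta M$ of an end, it is at least exponentially large in $M$. Hence $4\beta M$ is the asymptotically sharp record length. For records of at least this length, and times at least $2M$ samples from the ends, we determine the amplification up to polynomial factors. A closed-form estimator that knows only the noise level attains it up to a factor polynomial in the record length.

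## I. INTRODUCTION

Two classical principles say when samples determine a signal. The Nyquist-Shannon theorem [2] bounds the frequencies and uses infinitely many samples. Prony's method [3] and the theory of finite rate of innovation [4] bound the number $M$ of modes and use $2M$ exact samples. Measured records are finite and noisy, so neither principle tells us whether such a record determines the signal between the sampling instants.

Zeng, Liu and Yuan [1] placed both kinds of signal in one framework, that of spaces on which the generator of the Koopman semigroup is bounded. Their sampling bound involves only the imaginary part of the spectrum. They also gave a Koopman-based reconstruction (KR) method, which recovers exponential-polynomial signals from a few exact samples arbitrarily close to that bound. They left the treatment of noise and tight truncation bounds open. This paper studies both problems for their finite-dimensional signal class.

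Earlier work on finite records falls into three groups. The first estimates the exponents, which is ill-conditioned when they are close together [5], [6]. The second estimates the signal itself and needs no separation. The algorithms for Fourier-sparse interpolation in [7]–[9] treat undamped modes and choose their own sampling times. Ostrovskii [10], continuing work of Juditsky and Nemirovski [11], allows arbitrary exponents and a uniform record, but estimates the values on the grid. The third group consists of inequalities. Those for exponential sums in [12] assume a bound on a whole interval, and the truncation bounds for band-limited signals in [13], [14] assume a bound on the whole line. The closest precedent concerns polynomials. Coppersmith and Rivlin [15] estimated how large a polynomial can be if it is bounded at equispaced points, and Rakhmanov [16] found the region in which it stays bounded. To our knowledge, no sharp counterpart was known for exponents that range over a frequency band.

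We show that the band and the number of modes combine into one condition. Let $c=\omega_{\max}T_s$, and let $d$ be the distance, in samples, from the reconstruction time to the nearer end of the record. For unknown exponents and bounded noise, the condition for worst-case stability is

$$
2M<d\qquad\text{and}\qquad \omega_{\max}T_s+\arcsin\frac{2M}{d}<\pi. \tag{1}
$$

If $d$ exceeds the resulting threshold by a fixed factor, the noise is amplified by at most a constant. If it falls short by a fixed factor, every method suffers an amplification at least exponential in $M$ midway between samples. For known exponents, $2M$ is replaced by $M$. When the record is longer than the threshold length and $d\ge 2M$, we also find the exact exponential rate and give an explicit estimator that attains it. By contrast, the worst-case error of the KR method between samples is infinite for $M\ge2$.

The paper is arranged as follows. Section II sets up the problem. Section III proves the sampling theorem, and Section IV derives truncation and norm estimates. Section V presents the estimator, and Section VI gives two examples. The main technical lemma is proved in the appendices.

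### A. Notation

Time is measured in units of $T_s$, so the samples are taken at $k=0,\dots,N$. We write

$$\|g\|_N=\max_{0\le k\le N}|g(k)|,\qquad g^*(t)=g(N-t),\qquad d=\min\{t,N-t\},$$

and $\operatorname{sinc}s=\sin(\pi s)/(\pi s)$. The unit circle is $\mathbb T$, and powers $z^t$ use the principal branch. For a polynomial $Q$, $\|Q\|_p$ is the $\ell^p$ norm of its coefficients. The letter $C$ denotes absolute constants unless parameters are shown.

## II. Preliminary

### A. Signal class and sampling problem

**Definition 1 (Signal class).** For $M\ge1$ and $0<c<\pi$, the class $\mathcal E(M,c)$ consists of the signals

$$
g(t)=\sum_j p_j(t)e^{\lambda_jt},\qquad \sum_j(1+\deg p_j)\le M,\qquad |\operatorname{Im}\lambda_j|\le c,
$$

where the $p_j$ are complex polynomials.

These are the signals in generator-bounded spaces [1] of dimension at most $M$ whose Koopman spectrum lies in the strip $|\operatorname{Im}\lambda|\le c$. The inequality $c<\pi$ is the sampling condition of [1]. We observe $y_0,\dots,y_N$ with $\|y-g\|_N\le\varepsilon$, where $\varepsilon>0$, and wish to estimate $g(t)$ for $t\in[0,N]$.

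**Definition 2 (Noise amplification).** Put

$$
K_M(t)=\sup\{|g(t)|:\ g\in\mathcal E(M,c),\ \|g\|_N\le1\},
$$

$$
R_M(t)=\inf_{\mathcal A}\ \sup\Big\{\frac{|\mathcal A(y)-g(t)|}{\varepsilon}:\ g\in\mathcal E(M,c),\ \|y-g\|_N\le\varepsilon\Big\},
$$

where the infimum is over all maps $\mathcal A:\mathbb C^{N+1}\to\mathbb C$.

By the Hahn-Banach theorem, $K_M(t)$ is the optimal noise amplification for known exponents, maximized over the exponents. The quantity $R_M(t)$ is the optimal amplification for unknown exponents. By scaling, it does not depend on $\varepsilon$. Constant signals show that $K_M(t)\ge1$. A standard two-point argument relates the two quantities.

**Proposition 1.** $K_{2M}(t)\le R_M(t)\le 2K_{2M}(t)$.

*Proof.* For the upper bound, return the value at $t$ of any signal in $\mathcal E(M,c)$ that is within $\varepsilon$ of the data. Its difference from $g$ lies in $\mathcal E(2M,c)$ and has samples bounded by $2\varepsilon$.

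For the lower bound, let $f\in\mathcal E(2M,c)$ have no polynomial factors and satisfy $\|f\|_N\le2\varepsilon$. Write $f=g_1-g_2$ with $g_1,g_2\in\mathcal E(M,c)$. The samples of $(g_1+g_2)/2$ are admissible data for both signals, so one of the two errors is at least $|f(t)|/2$. Signals with polynomial factors are pointwise limits of such $f$, by divided differences in $\operatorname{Re}\lambda_j$. ∎

### B. The Koopman operator and its resolvent

Let $Ug(t)=g(t+1)$ be the discrete-time Koopman operator. We call the numbers $e^{\lambda_j}$, with multiplicities $1+\deg p_j$, the *nodes* of $g$. We can write $g(t)=\langle\mu,z^t\rangle$, where the functional $\mu$ combines derivatives at the nodes of orders below their multiplicities. Define

$$
F_g(w)=\big((w-U)^{-1}g\big)(0)=\Big\langle\mu,\frac1{w-z}\Big\rangle .
$$

This rational function has poles only at the nodes. It equals $\sum_{k\ge0}g(k)w^{-k-1}$ for large $|w|$.

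For $Q(z)=\sum_j q_jz^j$, the filtered signal $Q(U)g$ belongs to $\mathcal E(M,c)$. Applying $\mu$ to $(Q(w)-Q(z))/(w-z)$ gives

$$
Q(w)F_g(w)=P_w(Q,g)+F_{Q(U)g}(w),\qquad 
P_w(Q,y)=\sum_jq_j\sum_{k=0}^{j-1}w^{j-1-k}y_k, \tag{2}
$$

where a signal is identified with its samples in $P_w$. If $|w|\le1$ and $\deg Q\le D$, then

$$
|P_w(Q,y)|\le D\,\|Q\|_1\max_{0\le k<D}|y_k|. \tag{3}
$$

## III. The finite-record sampling theorem

Define

$$
\delta=\min\{\pi/2,\ \pi-c\},\qquad \beta=\frac1{\sin\delta},\qquad \Phi(u)=\operatorname{arsinh}(\beta\sinh u)\quad(u\ge0).
$$

Then $\Phi(0)=0$, $\Phi'(0)=\beta$ and $0<\Phi'(u)\le\min\{\beta,\coth u\}$. For $0\le a<\pi-c$, we write $\beta_a$ and $\Phi_a$ for the same objects with $c+a$ in place of $c$. The amplification will be described by

$$
E_M(d)=\sup_{u\ge0}e^{M\Phi(u)-(d+1)u}=\exp\Big(M\,I\Big(\frac{d+1}M\Big)\Big),\qquad I(s)=\sup_{u\ge0}\big(\Phi(u)-su\big).
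$$

The rate $I(s)$ is zero for $s\ge\beta$, positive for $s<\beta$, and infinite for $s<1$. For $1<s<\beta$, solving $\Phi'(u)=s$ gives

$$
I(s)=\operatorname{arsinh}\sigma-s\operatorname{arsinh}\frac\sigma\beta,\qquad \sigma=\sqrt{\frac{\beta^2-s^2}{s^2-1}} .
$$

### A. Annihilating filters of small norm

We first identify $\Phi$ as the extremal growth of a single all-pass factor.

**Lemma 1 (All-pass factor).** For $0<r<1$ let $b_r(z)=(z-r)/(1-rz)$. Fix $\psi$ with $\delta\le|\psi|\le\pi$, and put $\varphi_r(u)=-\log|b_r(e^{-u+i\psi})|$ for $u\ge0$. Then $\varphi_r\le\Phi$ and $|\varphi_r'|\le\beta$. If $|\psi|=\pi-c$, then $\sup_r\varphi_r(u)=\Phi(u)$ for every $u$.

*Proof.* Put $x=e^{-u}$, $w=xe^{i\psi}$ and

$$\vartheta=\frac{x(1-r^2)}{|w-r|\,|1-rw|}.$$

Direct calculation gives $\sinh\varphi_r(u)=\vartheta\sinh u$ and $|\varphi_r'(u)|\le|wb_r'(w)/b_r(w)|=\vartheta$. The number $\vartheta$ decreases as $|\psi|$ increases. At $\psi=\delta$, its denominator is the modulus of

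$$
(w-r)(1-r\bar w)=\big[(1+r^2)x\cos\delta-r(1+x^2)\big]+i\,x(1-r^2)\sin\delta .
$$

Hence $\vartheta\le\beta$, which proves both inequalities.

Now let $|\psi|=\pi-c$. If $c>\pi/2$, then $|\psi|=\delta<\pi/2$. The bracket vanishes when $r+1/r=(x+1/x)/\cos\delta$, and then $\vartheta=\beta$. If $c\le\pi/2$, then $\Phi(u)=u=\lim_{r\to0}\varphi_r(u)$. ∎

A product of $M$ all-pass factors annihilates $M$ decaying modes, but it is an infinitely long filter. The next lemma is the main step of the paper. It shows that a filter of degree about $2\beta M$ obeys the same worst-case bound up to a polynomial factor, whatever the moduli of the nodes.

**Lemma 2 (Short annihilating filter).** Let $w=e^{-u+i\psi}$ with $u\ge0$. Let $\zeta_1,\dots,\zeta_M$ be nonzero numbers, possibly repeated, whose arguments are at angular distance at least $\delta$ from $\psi$. Put $D=\lceil2\beta M\rceil$. There is a polynomial $Q$ of degree at most $D$, divisible by $\prod_j(z-\zeta_j)$, such that

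$$
Q(w)=1,\qquad \|Q\|_1\le20D^3e^{M\Phi(u)} .
$$

*Proof.* See Appendices A and B. ∎

**Proposition 2 (Resolvent bound).** Let $g\in\mathcal E(M,c)$, $0\le a<\pi-c$ and $D=\lceil2\beta_aM\rceil$. For $|\theta|\le a$ and $u\ge0$,

$$
|F_g(-e^{i\theta-u})|\le20D^4e^{M\Phi_a(u)}\max_{0\le k<D}|g(k)| . \tag{4}
$$

*Proof.* Apply Lemma 2, with $c+a$ in place of $c$, to $w=-e^{i\theta-u}$ and the nodes of $g$. If there are fewer than $M$ nodes, add copies of $1$. Then $Q(U)g=0$, and (4) follows from (2) and (3). ∎

### B. Reconstruction from samples

The error of a truncated cardinal series can be expressed exactly through the resolvent. Fix an integer $m\ge0$ and $h>0$ with $mh<\pi-c$. We use the window of Helms and Thomas [13],

$$W(s)=\Big(\frac{\sin hs}{hs}\Big)^m.$$

With $\theta_l=(m-2l)h$, define

$$
\mathcal I_t[F]=\frac{\sin\pi t}{\pi(2ih)^m}\sum_{l=0}^m(-1)^l\binom ml\int_0^\infty\frac{u^m}{m!}\,e^{(t+1)(i\theta_l-u)}F(-e^{i\theta_l-u})\,du . \tag{5}
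$$

For $m=0$ we have $W=1$ and $\mathcal I_t[F]=\frac{\sin\pi t}{\pi}\int_0^1x^tF(-x)\,dx$. In that case the following identity is a truncated form of Ramanujan's master theorem [17, Ch. XI].

**Proposition 3 (Reconstruction formula).** For $g\in\mathcal E(M,c)$ and $t\in[0,N]$,

$$
g(t)=\sum_{k=0}^Ng(k)\operatorname{sinc}(t-k)\,W(t-k)+\mathcal I_t[F_g]+\mathcal I_{N-t}[F_{g^*}] . \tag{6}
$$

*Proof.* First take $m=0$ and $g(t)=z^t$ with $z\notin(-\infty,0]$. Then $F_g(w)=1/(w-z)$ and $F_{g^*}(w)=z^N/(w-1/z)$. For $-1<t<0$, Euler's integral gives

$$z^t=\frac{\sin\pi t}\pi\int_0^\infty x^tF_g(-x)\,dx.$$

On $x>1$ insert the identity

$$
F_g(w)=\sum_{k=0}^Nz^kw^{-k-1}-w^{-N-2}F_{g^*}(1/w),\qquad w=-x.
$$

The $k$th term contributes $z^k\operatorname{sinc}(t-k)$. After the substitution $x\mapsto1/x$, the last term contributes $\mathcal I_{N-t}[F_{g^*}]$. Both sides of (6) are analytic for $-1<\operatorname{Re}t<N+1$, so (6) holds there. Applying $\mu$ proves the case $m=0$ in general.

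For $|\theta|\le mh$, apply this case to $e^{-i\theta t}g(t)$ and multiply by $e^{i\theta t}$. The $k$th term acquires the factor $e^{i\theta(t-k)}$. The first remainder becomes $\frac{\sin\pi t}{\pi}G_0(i\theta)$, where

$$
G_j(s)=\int_0^\infty\frac{u^j}{j!}\,e^{(t+1)(s-u)}F_g(-e^{s-u})\,du,\qquad|\operatorname{Im}s|<\pi-c .
$$

The second remainder has the same form, with $g^*$, $N-t$ and $-\theta$.

Now average over $\theta$, taken as a sum of $m$ independent variables uniform on $[-h,h]$. The factor $e^{i\theta(t-k)}$ averages to $W(t-k)$. Integration by parts gives $G_{j+1}'=G_j$, so each uniform variable replaces $G_j(s)$ by

$$\frac{G_{j+1}(s+ih)-G_{j+1}(s-ih)}{2ih}.$$

After $m$ steps we obtain (5). The second remainder is treated in the same way, since $\theta$ is symmetrically distributed. ∎

**Lemma 3 (Remainder bounds).**

1. If $\gamma>0$ and $|F(-e^{i\theta-u})|\le He^{(t-\gamma)u}$ for $|\theta|\le mh$ and $u\ge0$, then $|\mathcal I_t[F]|\le Hh^{-m}\gamma^{-m-1}$.
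2. If $m=0$, $t\ge d\ge M$ and $|F(-e^{-u})|\le He^{M\Phi(u)}$ for $u\ge0$, then $|\mathcal I_t[F]|\le(2M+2)H\,|\sin\pi t|\,E_M(d)$.

*Proof.* The first claim follows from (5) and $\int_0^\infty u^me^{-\gamma u}du=m!\,\gamma^{-m-1}$. For the second, the function $M\Phi(u)-(d+1)u$ is at most $\log E_M(d)$. Since $\coth u\le1+1/u$, its derivative is at most $-1/2$ for $u\ge2M$. Its exponential therefore has integral at most $(2M+2)E_M(d)$. ∎

### C. The record length needed for stable reconstruction

**Theorem 1 (Finite-record sampling theorem).** Let $0<c<\pi$ and $0<\eta<1$. Let $t\in[0,N]$ be a non-integer, and let $d=\min\{t,N-t\}$.

1. If $d\ge(1+\eta)\beta M$, then $K_M(t)\le C(c,\eta)$.
2. There are $\alpha(c,\eta)>0$ and $M_0(c,\eta)$ such that, for $M\ge M_0$ and every $N$,
$$d\le(1-\eta)\beta M\quad\Longrightarrow\quad K_M(t)\ge|\sin\pi t|\,e^{\alpha M}.$$
3. If $M$ is even, $N\ge2\beta M$ and $d\ge M$, then, with $n=\beta M+d$,
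$$
\frac1{Cn}\ \le\ \frac{K_M(t)}{1+|\sin\pi t|\,E_M(d)}\ \le\ Cn^5 .
$$

The same three statements hold for $R_M(t)$ in place of $K_M(t)$, with every other occurrence of $M$ replaced by $2M$.

*Proof.* The last assertion follows from the others and Proposition 1.

*Stability.* Choose $a=a(c,\eta)\in(0,\pi-c)$ so that $\beta_a\le(1+\eta/2)\beta$, and put

$$
\gamma=\frac{\eta\,d}{2+2\eta}. \tag{7}
$$

The hypothesis of part 1 gives $\beta_aM\le d-\gamma$ and $D=\lceil2\beta_aM\rceil\le\min\{N,3d\}$. Apply Proposition 2 to $g$ and $g^*$, and use $\Phi_a(u)\le\beta_au$. By Lemma 3, whenever $mh\le a$,

$$
|\mathcal I_t[F_g]|+|\mathcal I_{N-t}[F_{g^*}]|\le Cd^4h^{-m}\gamma^{-m-1}\|g\|_N . \tag{8}
$$

Take $m=4$ and $h=a/4$. The right side is then at most $C(c,\eta)\|g\|_N$. Moreover, $\sum_{k\in\mathbb Z}|\operatorname{sinc}(t-k)W(t-k)|\le C(h)$, because the kernel decays like $|t-k|^{-5}$. Part 1 follows from (6).

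*The upper bound in part 3.* By symmetry assume $t=d$. Discarding samples can only increase $K_M(t)$. We may therefore replace $N$ by $\lceil\max\{2\beta M,2d\}\rceil\le2n+1$, which leaves $d$ unchanged. Use (6) with $m=0$. The sum is at most $(N+1)\|g\|_N$. By Proposition 2 with $a=0$ and Lemma 3, each remainder is at most $Cn^5|\sin\pi t|E_M(d)\|g\|_N$.

*The lower bounds.* Let $M$ be even, and again assume $t=d$. For $\zeta=re^{ic}$ with $0<r<1$, define

$$
\mathcal B(z)=\Big(\frac{(z-\zeta)(z-\bar\zeta)}{(1-\bar\zeta z)(1-\zeta z)}\Big)^{M/2},\qquad 
g(s)=\sum_{z_0\in\{\zeta,\bar\zeta\}}\operatorname*{Res}_{z=z_0}\frac{z^s}{\mathcal B(z)} .
$$

This is a real signal in $\mathcal E(M,c)$. Integrating around the unit disc slit along $[-1,0]$ gives, for $s\ge0$,

$$
g(s)=\frac1{2\pi i}\int_{\mathbb T}\frac{z^s}{\mathcal B(z)}\,dz+\frac{\sin\pi s}{\pi}\int_0^1\frac{x^s}{\mathcal B(-x)}\,dx . \tag{9}
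$$

Since $|\mathcal B|=1$ on $\mathbb T$, the first term has modulus at most $1$. In particular, $|g(k)|\le1$ for every integer $k\ge0$.

There is no cancellation in the second term, because $1/\mathcal B(-e^{-u})=e^{M\varphi_r(u)}$, where $\varphi_r$ is taken with $\psi=\pi-c$. As $|\varphi_r'|\le\beta$, for every $u_0\ge0$ we have

$$
\int_0^1\frac{x^d\,dx}{\mathcal B(-x)}\ge\int_{u_0}^\infty e^{M\varphi_r(u)-(d+1)u}du\ge\frac{e^{M\varphi_r(u_0)-(d+1)u_0}}{\beta M+d+1}.
$$

Take the supremum over $r$ using Lemma 1, and then over $u_0$. Since $K_M(t)+1\le2K_M(t)$, equation (9) yields

$$
K_M(t)\ge\frac{|\sin\pi t|\,E_M(d)}{2\pi(\beta M+d+1)} \tag{10}
$$

for every even $M$ and every $N$. Together with $K_M(t)\ge1$, this completes part 3.

For part 2, apply (10) to $M'=2\lfloor M/2\rfloor$ and use $K_M\ge K_{M'}$. For large $M$ we have $(d+1)/M'\le(1-\eta/2)\beta$. The claim follows because $I$ is nonincreasing and $I((1-\eta/2)\beta)>0$. ∎

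**Remark 1 (The threshold).** The inequality $d>2\beta M$ is exactly condition (1). Since $d\le N/2$, the asymptotically sharp record length for unknown exponents is $4\beta M$. It equals $4M$ at or above twice the Nyquist rate, and it diverges as the Nyquist rate is approached. Lengthening the record does not remove the unstable layers at its ends.

**Remark 2 (The reason for the threshold).** By Lemma 1 at $u=0$, the number $\beta M$ is the supremum of the group delay at the Nyquist frequency over stable all-pass filters of order $M$ with poles in the sector $|\arg z|\le c$. The extremal signals interpolate the impulse responses of such filters. They need not be heavily damped. For $c>\pi/2$, the choice $r+1/r=2/|\cos c|$ gives $\varphi_r'(0)=\beta$. Taking $u_0$ small in the proof shows that part 2 for $K_M$ already holds for the fixed Koopman spectrum $\{\log r\pm ic\}$.

## IV. Truncation error and norm estimates

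Beyond the threshold of Theorem 1, a linear formula that does not involve the exponents is exponentially accurate. Its error is measured against the recorded samples alone, and the signal may be unbounded on the line.

**Proposition 4 (Truncation error).** Let $0<\eta<1$, $g\in\mathcal E(M,c)$ and $d\ge(1+\eta)\beta M$. Take $a$ and $\gamma$ as in (7), and set $h=e/\gamma$ and $m=\lfloor a/h\rfloor$. Then

$$
\Big|g(t)-\sum_{k=0}^Ng(k)\operatorname{sinc}(t-k)W(t-k)\Big|\le C(c,\eta)\,e^{-a\gamma/3}\,\|g\|_N .
$$

*Proof.* By (6) and (8), the error is at most $Cd^4\gamma^{-1}e^{-m}\|g\|_N$. Here $m\ge a\gamma/e-1$, and $\gamma$ is proportional to $d$. ∎

The constant $\beta$ cannot be lowered here. By Theorem 1, for $d\le(1-\eta)\beta M$ the worst-case relative error at half-integers is at least exponentially large in $M$ for every linear formula whose coefficients have subexponential $\ell^1$ norm.

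**Proposition 5 (Norm estimate).** Let $0<\eta<1$, $\ell=\lceil(1+\eta)\beta M\rceil$, $N>2\ell$ and $1\le p<\infty$. Every $g\in\mathcal E(M,c)$ satisfies

$$
\Big(\int_\ell^{N-\ell}|g(t)|^pdt\Big)^{1/p}\le C(c,\eta)\Big(\sum_{k=0}^N|g(k)|^p\Big)^{1/p}.
$$

*Proof.* Fix $\tau\in(0,1)$, and apply Theorem 1 on the record $0,\dots,2\ell+1$ to the linear span of the shifts of $g$. By the Hahn-Banach theorem there are $c_j$ with $\sum_j|c_j|\le C(c,\eta)$ such that

$$g(k+\ell+\tau)=\sum_{j=0}^{2\ell+1}c_j\,g(k+j)\qquad\text{for all }k.$$

Apply Minkowski's inequality over $0\le k\le N-2\ell-1$, and integrate the $p$th power over $\tau$. ∎

**Remark 3 (Connection with denoising).** Suppose that $x$ estimates the vector of samples of $g$, and that $\tilde g\in\mathcal E(M,c)$ fits $x$ in $\ell^2$ at least as well as $g$ does. Proposition 5, applied to $\tilde g-g$ with $2M$ in place of $M$, bounds the continuous-time $L^2$ error on the interior interval by $2C(c,\eta)\|x-g\|_{\ell^2}$. In this way, guarantees on the grid under white noise, such as those of [10], carry over to times between the samples.

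## V. Reconstruction method

### A. Description of the method

The upper bound in Proposition 1 rests on a nonconvex fit. We now give an explicit estimator, which approximates the resolvent in (6) and computes no eigenvalues. Its inputs are the data, the noise bound $\varepsilon$, and the window parameters $m$ and $h$.

*1) Lift the data.* Put $J=\lceil N/2\rceil$, and form

$$X=(y_{k+j})_{0\le k\le N-J,\ 0\le j\le J},\qquad \Gamma=X^{\mathsf H}X+\varepsilon^2\,\mathrm{Id}.$$

*2) Estimate the resolvent.* For $|w|\le1$ let $\mathbf w=(1,w,\dots,w^J)^{\mathsf T}$. Let $Q_w$ be the polynomial with coefficient vector

$$
q_w=\frac{\Gamma^{-1}\overline{\mathbf w}}{\mathbf w^{\mathsf T}\Gamma^{-1}\overline{\mathbf w}},
$$

and set $\widehat F(w)=P_w(Q_w,y)$. The vector $q_w$ minimizes $\|Xq\|_2^2+\varepsilon^2\|q\|_2^2$ subject to $Q(w)=1$. Define $\widehat F^{\,*}$ in the same way from the reversed data $y_N,\dots,y_0$.

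*3) Reconstruct the signal.* Set

$$
\hat g(t)=\sum_{k=0}^Ny_k\operatorname{sinc}(t-k)W(t-k)+\mathcal I_t[\widehat F]+\mathcal I_{N-t}[\widehat F^{\,*}] . \tag{11}
$$

The integrals converge for all data, since $\widehat F$ and $\widehat F^{\,*}$ are continuous on the closed unit disc.

**Remark 4 (Connection with adaptive filtering).** The vector $q_w$ is a regularized Capon filter [18], evaluated inside the disc. The idea of comparing a filter fitted to the data with an ideal filter of small norm comes from [11]; see also [10]. Lemma 2 supplies an ideal filter that is short enough to reach the threshold.

### B. Theoretical guarantee

**Lemma 4 (Resolvent error).** Let $g\in\mathcal E(M,c)$, $\|y-g\|_N\le\varepsilon$, $0\le a<\pi-c$ and $N\ge4\beta_aM$. For $w=-e^{i\theta-u}$ with $|\theta|\le a$ and $u\ge0$,

$$
|\widehat F(w)-F_g(w)|\le CN^8e^{2M\Phi_a(u)}\,\varepsilon .
$$

The same bound holds for $\widehat F^{\,*}-F_{g^*}$.

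*Proof.* Put $D=\lceil2\beta_aM\rceil$ and $H=20N^3e^{M\Phi_a(u)}$. We have $D\le J$ and $J+2\le N$, and $X$ has $J$ or $J+1$ rows.

The filter of Lemma 2 is feasible in step 2, annihilates $g$, and has $\ell^1$ norm at most $H$. Its objective value is therefore at most $(J+2)\varepsilon^2H^2\le N\varepsilon^2H^2$. By minimality,

$$
\|Xq_w\|_\infty\le NH\varepsilon,\qquad\|q_w\|_1\le NH .
$$

It follows that $f=Q_w(U)g$ satisfies $|f(k)|\le2NH\varepsilon$ for $0\le k\le N-J$, and in particular for $0\le k<D$.

The signal $f$ belongs to $\mathcal E(M,c)$, so Proposition 2 gives $|F_f(w)|\le2N^2H^2\varepsilon$. By (2) and (3),

$$
|\widehat F(w)-F_g(w)|\le|P_w(Q_w,y-g)|+|F_f(w)|\le3N^2H^2\varepsilon .
$$

The argument for the reversed data is identical. ∎

**Theorem 2 (Optimality of the method).** Let $g\in\mathcal E(M,c)$ and $\|y-g\|_N\le\varepsilon$, and let $t\in[0,N]$ be a non-integer.

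1. Take $m=0$, so that (11) uses neither $M$ nor $c$. If $N\ge4\beta M$ and $d\ge2M$, then
$$
|\hat g(t)-g(t)|\le CN^9\big(1+|\sin\pi t|E_{2M}(d)\big)\varepsilon\le CN^{10}R_M(t)\,\varepsilon .
$$
In particular, the error is at most $CN^9\varepsilon$ whenever $d\ge2\beta M$.

2. Let $0<\eta<1$ and $d\ge2(1+\eta)\beta M$. Take $m=8$ and $h=a/8$, with $a=a(c,\eta)$ as in the proof of Theorem 1. Apply (11) to the samples with indices from $\lfloor t-d\rfloor$ to $\lceil t+d\rceil$. Then
$$|\hat g(t)-g(t)|\le C(c,\eta)\,\varepsilon.$$

*Proof.* Subtract (6) from (11).

In part 1, the sum contributes at most $(N+1)\varepsilon$. Lemma 4 with $a=0$ and Lemma 3 with $2M$ bound each remainder by $CN^9|\sin\pi t|E_{2M}(d)\varepsilon$. The comparison with $R_M(t)$ follows from part 3 of Theorem 1, since $2\beta M+d\le N$. If $d\ge2\beta M$, both hypotheses hold and $E_{2M}(d)=1$.

In part 2, the shortened record has length between $2d\ge4\beta_aM$ and $2d+2$. Both of its ends are at distance at least $d$ from $t$. With $\gamma$ as in (7), we have $2\beta_aM\le d-\gamma$. Lemmas 4 and 3 then bound each remainder by $Cd^8h^{-8}\gamma^{-9}\varepsilon\le C(c,\eta)\varepsilon$. The sum contributes at most $C(h)\varepsilon$. ∎

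## VI. Examples

*a) Samples per mode.* At twice the Nyquist rate, the threshold for unknown exponents is $4$ samples per mode. At $1.1$ times the Nyquist rate it is about $14.2$, and at $1.01$ times it is about $129$. These figures are asymptotic in $M$. With exact data, $2$ samples per mode suffice at all three rates.

*b) The KR method under noise.* Let $M\ge2$ and $N+1\ge2M$. Let $g_0\in\mathcal E(M,c)$ have exactly $M-2$ simple nodes. Obtain $g\in\mathcal E(M,c)$ by adding two further modes whose sum has samples bounded by $\varepsilon/2$. For $0<\phi<\pi-c$, put

$$
f(t)=g_0(t)+\frac{\varepsilon\sin((\pi-\phi)t)}{2N\sin\phi}.
$$

Since $|\sin k\phi|\le k\sin\phi$, the samples of $f$ are admissible noisy data for $g$.

The signal $f$ has exactly $M$ simple nodes, and its frequencies are smaller than $\pi$ in modulus. The KR method of [1] with $M$ delays therefore returns $f$ exactly. At every non-integer $t$, we have $|f(t)-g(t)|\to\infty$ as $\phi\to0$. Thus the worst-case error of that method is infinite however long the record is. On the same data, the estimator in part 2 of Theorem 2 has error at most $C(c,\eta)\varepsilon$ wherever $d\ge2(1+\eta)\beta M$.

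## VII. CONCLUSIONS

For finite-dimensional Koopman signals with arbitrary growth rates, uniform samples and bounded noise, condition (1) is the asymptotically sharp replacement for the Nyquist condition on a finite record. On records of length at least $4\beta M$, and at least $2M$ samples from the ends, the optimal amplification has an explicit exponential rate, and a closed-form estimator attains that rate.

Several questions are not settled here. The lower bounds use damped modes, so the threshold for undamped sinusoids may be smaller. For records shorter than the threshold length, we have only a lower bound on the exponential rate. The polynomial factors have not been optimized. Irregular sampling and infinite-dimensional signal spaces are not covered.

## Appendix A. A potential for one node

We first solve a continuous version of Lemma 2, in which one prescribed zero is accompanied by a mass $2\beta-1$ of free zeros on $\mathbb T$. Polynomials with a prescribed multiple zero on $\mathbb T$ were studied by Lachance, Saff and Varga [19]. Constructing a potential and then discretizing it is a standard method of weighted potential theory [20]. What we need is a bound that is uniform in the modulus of the prescribed zero.

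**Lemma 5.** Let $\zeta\ne0$ and $|\zeta|\ne1$. There are a positive measure $\nu$ on $\mathbb T$, without atoms and of mass $2\beta-1$, and a real constant $V_0$, such that

$$
V(z)=\log|z-\zeta|+\int\log|z-\xi|\,d\nu(\xi)+V_0 \tag{12}
$$

has the following properties.

1. $V(z)\le0$ for $|z|\le1$.
2. $V(w)\ge-\Phi(u)$ whenever $|w|=e^{-u}<1$ and $\arg w$ is at angular distance at least $\delta$ from $\arg\zeta$.

*Proof.* By rotation assume $\zeta=r>0$. Suppose that $V$ has been constructed for some $r<1$. Then $V-\log|b_r|$ has the form (12) with $\zeta=1/r$. It equals $V$ on $\mathbb T$, so it is nonpositive in the disc by the maximum principle. It is also at least $V$ there. Hence it suffices to treat $r<1$. Put

$$
v=\frac{1-r}{1+r},\qquad\kappa=\frac1{2\beta}=\frac{\sin\delta}2 .
$$

**The case $v\ge\kappa$.** The Poisson kernel $\mathcal P_r(\theta)=(1-r^2)/|e^{i\theta}-r|^2$ is at most $1/v\le2\beta$. So $d\nu=(2\beta-\mathcal P_r)\,d\theta/2\pi$ is a positive measure of mass $2\beta-1$. With $V_0=0$, formula (12) equals $\log|b_r(z)|$ in the closed disc. Both properties follow, the second from Lemma 1.

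**The case $0<v<\kappa$.** Use the variable $Z=i(1-z)/(1+z)$. It maps the disc to the upper half-plane, and

$$
|z|=\Big|\frac{Z-i}{Z+i}\Big|,\qquad|b_r(z)|=\Big|\frac{Z-iv}{Z+iv}\Big| .
$$

Define

$$
p=\frac{\kappa^2-v^2}{1-\kappa^2},\qquad A=\sqrt{p+v^2},\qquad B=\sqrt{p+1}.
$$

Then $B^2=(1-v^2)/(1-\kappa^2)$ and $A=\kappa B$. Since $\kappa\le\sin(\delta/2)$,

$$
A\le\frac{\kappa}{\sqrt{1-\kappa^2}}\le\tan\frac\delta2 . \tag{13}
$$

Let $\Sigma=\{Z\in\mathbb R:Z^2\ge p\}$. Off $\Sigma$, let $S=\sqrt{p-Z^2}$ with $\operatorname{Re}S>0$, and set

$$
V=2\beta\log\Big|\frac{B+S}{Z+i}\Big|+\log\Big|\frac{Z-iv}{A+S}\Big| . \tag{14}
$$

Using $B^2-S^2=Z^2+1$ and $A^2-S^2=Z^2+v^2$, we can also write

$$
V=\operatorname{Re}\Psi(S)+\beta\log|z|+\tfrac12\log|b_r(z)|,\qquad
\Psi(S)=\frac1\kappa\operatorname{artanh}\frac{\kappa S}{A}-\operatorname{artanh}\frac SA . \tag{15}
$$

*Step 1: $V$ has the form (12).* The function $V$ extends continuously, with value $0$, to $\Sigma\cup\{\infty\}$. By (14), it is harmonic elsewhere apart from two singularities. It behaves like $\log|z-r|$ at $z=r$, and like $2\beta\log|z|$ at $z=\infty$.

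The function $\Psi$ is odd and is imaginary on the imaginary axis. For real $\sigma\neq0$,

$$
\Psi'(i\sigma)=\frac{A}{A^2+\kappa^2\sigma^2}-\frac A{A^2+\sigma^2}>0 .
$$

Hence $\operatorname{Re}\Psi(s)$ has the sign of $\operatorname{Re}s$ for $s$ near $i\sigma$. Near a real point with $Z^2>p$, we therefore have $\operatorname{Re}\Psi(S)=|\operatorname{Re}\Psi(\tilde S)|$, where $\tilde S$ is a local holomorphic branch of $\sqrt{p-Z^2}$. This function is subharmonic. The three remaining points $Z=\pm\sqrt p,\infty$ are removable, because $V$ is continuous there.

Thus $V$ is subharmonic in $z\in\mathbb C$. Its Riesz measure is a unit mass at $r$ plus a positive measure $\nu$ on $\mathbb T$. The measure $\nu$ has no atoms, since $V$ is finite on $\mathbb T$. The difference between $V$ and the logarithmic potential of its Riesz measure is harmonic in $\mathbb C$ and $O(\log|z|)$ at infinity, so it is constant. This gives (12), and the growth at infinity gives $\nu(\mathbb T)=2\beta-1$.

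*Step 2: the upper bound.* On $\Sigma$ we have $V=0$. On the rest of the real line, $0<S<A$ and $V=\Psi(S)$ by (15). This is nonpositive because $\operatorname{artanh}$ is convex on $[0,1)$ and vanishes at $0$. The maximum principle gives property 1.

*Step 3: the lower bound.* Fix $w=xe^{i\psi}$ as in property 2, and let $Z$ be its image. Then $\operatorname{Im}Z>0$, and by (13),

$$
|Z|^2=\frac{1-2x\cos\psi+x^2}{1+2x\cos\psi+x^2}\ge\tan^2\frac\delta2\ge A^2 . \tag{16}
$$

We show that (14), at this fixed $Z$, is nonincreasing in $v\in(0,\kappa)$. For the moment regard $p$ and $v$ as independent variables. Then

$$
\frac{\partial V}{\partial p}=\operatorname{Re}\frac1{2S}\Big(\frac{2\beta}B-\frac1A\Big),
$$

which vanishes when $A=\kappa B$. The total derivative along our family is therefore

$$
\frac{dV}{dv}=\operatorname{Re}\Big(\frac{-i}{Z-iv}-\frac{v}{A(A+S)}\Big)
=\operatorname{Re}\frac{vS-iAZ}{A(Z^2+v^2)}
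=\frac pA\operatorname{Re}\frac1{vS+iAZ}.
$$

The last equality uses $(vS-iAZ)(vS+iAZ)=p(Z^2+v^2)$, which is nonzero because $|Z|\ge A>v$. So $dV/dv$ has the sign of $v\operatorname{Re}S-A\operatorname{Im}Z$.

Write $Z=\sqrt p\,\sin(s_1+is_2)$ with $|s_1|<\pi/2$ and $s_2>0$. Then $S=\sqrt p\,\cos(s_1+is_2)$, and

$$\frac{\operatorname{Im}Z}{\operatorname{Re}S}=\tanh s_2,\qquad |Z|\le\sqrt p\,\cosh s_2.$$

By (16), $\tanh^2s_2\ge1-p/A^2=v^2/A^2$. This proves $dV/dv\le0$.

Finally, as $v\uparrow\kappa$ we have $p\to0$, $A\to\kappa$, $B\to1$ and $S\to-iZ$. So (14) tends to $\log|b_{r_0}(w)|$, where $r_0=(1-\kappa)/(1+\kappa)$. By monotonicity and Lemma 1,

$$V(w)\ge\log|b_{r_0}(w)|\ge-\Phi(u).\qquad∎$$

## Appendix B. Proof of Lemma 2

Choose $\rho\in[1+1/D,\,1+2/D]$ different from every $|\zeta_j|$, and put $w'=w/\rho$. Lemma 5, applied to $\zeta_j/\rho$, gives potentials $V_j$ and measures $\nu_j$. Let

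$$
\nu=\sum_{j=1}^M\nu_j+(D-2\beta M)\frac{d\theta}{2\pi}.
$$

This measure has no atoms and has integer mass $D-M\ge1$. Its last term has zero logarithmic potential in the disc.

Divide $\mathbb T$ into $D-M$ closed arcs with disjoint interiors, each of $\nu$-mass one. In the $l$th arc choose a point $\xi_l$ farthest from $w'$. Then

$$
\sum_l\log|w'-\xi_l|\ge\int\log|w'-\xi|\,d\nu(\xi). \tag{17}
$$

For $|z'|=1/\rho$, the function $\xi\mapsto\log|z'-\xi|$ has total variation $2\log\frac{\rho+1}{\rho-1}\le2\log(2D+1)$ on $\mathbb T$. The sum of its oscillations over the arcs is at most this variation. Hence

$$
\sum_l\log|z'-\xi_l|\le\int\log|z'-\xi|\,d\nu(\xi)+2\log(2D+1). \tag{18}
$$

Define

$$\tilde Q(z)=\prod_{j=1}^M\Big(z-\frac{\zeta_j}\rho\Big)\prod_{l=1}^{D-M}(z-\xi_l),\qquad Q(z)=\frac{\tilde Q(z/\rho)}{\tilde Q(w')}.$$

Then $Q$ has degree $D$, has the required zeros, and satisfies $Q(w)=1$. For $|z|=1$, inequalities (17) and (18) and Lemma 5 give

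$$
\log|Q(z)|\le2\log(2D+1)+\sum_j\big(V_j(z/\rho)-V_j(w')\big)\le2\log(2D+1)+M\Phi(u+\log\rho).
$$

Since $\Phi'\le\beta$ and $M\beta\log\rho\le2\beta M/D\le1$, we obtain $\max_{\mathbb T}|Q|\le e(2D+1)^2e^{M\Phi(u)}$. By the Cauchy-Schwarz inequality, Parseval's identity and $D\ge2$,

$$
\|Q\|_1\le\sqrt{D+1}\,\max_{\mathbb T}|Q|\le20D^3e^{M\Phi(u)} .\qquad∎
$$
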